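# The Price of Variable Occurrences: Complexity of Minimal Inconsistency Relations and MCR-based Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salhi's framework for inconsistency handling replaces minimal inconsistent subsets (MISes) with Minimal Inconsistency Relations (MIRs) on variable occurrences, and reasons from the dual Maximal Consistency Relations (MCRs). We show that this refinement costs a level of the polynomial hierarchy. Recognizing an MIR is $\Pi_2^p$-complete, and deciding whether some MIR relates two given occurrences is $\Sigma_3^p$-complete. Both results hold for 3-CNF bases that are already minimally inconsistent. Thus, unless the hierarchy collapses, no polynomial-time algorithm with a SAT oracle refines a MIS into an MIR. For a base with $k$ variables, whether the coarsest relation is an MIR can be decided in time doubly exponential in $k$, and the double exponential is necessary under the Exponential Time Hypothesis. Finally, the two MCR-based inference relations that choose a renaming of the conclusion are $\Pi_3^p$-complete, even for clausal conclusions, while the other two are $\Pi_2^p$-complete. As a by-product, recognizing the tautologies that are minimal under substitution is $\Pi_2^p$-complete.

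## 1 Introduction

Minimal inconsistent subsets (MISes) and maximal consistent subsets (MCSes) owe much of their popularity to SAT solvers. One MIS of a base with $m$ formulas can be extracted with $m$ consistency tests, and the same method applies to many other kinds of minimal sets [10]. The related decision problems are well understood. Recognizing a MIS is $D^p$-complete [12], and so is the variant that minimizes the set of variables [1]. Deciding whether a formula belongs to some MIS is $\Sigma_2^p$-complete [9]. Inference from all MCSes [14] is $\Pi_2^p$-complete [4,11], as is inference in Priest's logic $LP_m$ [2,13].

Salhi [15] recently proposed a finer analysis. Every occurrence of a variable is treated as a variable of its own, and one asks which identifications between occurrences cause inconsistency. The minimal equivalence relations that do so are the Minimal Inconsistency Relations (MIRs). The maximal ones that do not are the Maximal Consistency Relations (MCRs). Salhi shows that every MIS can be refined into an MIR, proves a hitting set duality between MIRs and MCRs, and builds inference relations on MCRs. Computational questions are left for future work, and we know of no subsequent complexity bounds.

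In this article, we determine how far the analogy with MISes and MCSes extends to computation. Recognizing or finding one MCR is no harder than the usual bounds for MCSes suggest. For MIRs the analogy fails: recognition is $\Pi_2^p$-complete, and deciding whether two occurrences are related in some MIR is $\Sigma_3^p$-complete (Theorem 1). The hard instances are their own unique MIS, so the difficulty lies entirely in the passage from formulas to occurrences. For recognition, the threshold is exact. The problem is in $D^p$ if every variable has a polarity in which it occurs at most once. A single exceptional variable, with two positive occurrences, makes it $\Pi_2^p$-complete.

We then show that the difficulty persists when consistency tests are easy. A MIS over $k$ variables is recognized in time $2^k$, up to a polynomial factor. For MIRs, the optimal dependence is $2^{2^{\Theta(k)}}$ under the Exponential Time Hypothesis (Theorem 2).

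Additionally, we classify the inference relations of [15] (Theorems 3 and 4). Two of them are $\Pi_3^p$-complete. Unless the polynomial hierarchy collapses, these two cannot be translated in polynomial time into the occurrence-based semantics proposed alongside them.

Outside [15], the closest work concerns homomorphisms of clause sets, which may identify variables. Szeider [16] uses them as proofs of inconsistency, and Kleine Büning and Xu [6] study the existence of a homomorphism between two *given* minimally inconsistent clause sets. In our problem only the image is given. Our constructions use a gadget of Papadimitriou and Wolfe [12] and the inverse of singular Davis–Putnam reduction (see [8]). We reprove both in the form we need.

## 2 Preliminaries

Formulas are built from variables with $\wedge$ and $\neg$, and $\vee$ is the usual abbreviation. A *propositional base* (PB) is a finite set of formulas. We write $Occ(K)$ for the set of variable occurrences in a PB $K$, and $Occ(p,K)$ for those of $p$. An occurrence is *positive* if it lies under an even number of negations, and *negative* otherwise. A variable is *pure* if all its occurrences have the same polarity. It is *singular* if it has at most one positive occurrence or at most one negative occurrence.

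A *clause* is a disjunction of literals over distinct variables. A set of clauses is in *3-CNF* if each has at most three literals. A *clausal MIS* is an inconsistent set of clauses whose proper subsets are all consistent.

Let $\sim_c^K$ relate any two occurrences of the same variable. By a *relation of $K$* we mean an equivalence relation on $Occ(K)$ contained in $\sim_c^K$. A relation $\sim$ keeps $p$ *whole* if $Occ(p,K)$ is one of its classes, and *divides* $p$ otherwise. The PB $K/{\sim}$ is obtained by giving each class of each divided variable a fresh variable, called a *copy* of the original. We call $\sim$ *consistent* if $K/{\sim}$ is consistent. Let $PN(\sim)$ be the set of pairs $(o,o')\in{\sim}$ with $o$ positive and $o'$ negative.

**Definition 1 ([15]).** An *MIR* of $K$ is an inclusion-minimal inconsistent relation of $K$. An *MCR* is an inclusion-maximal consistent relation. A *BMCR* is an MCR $\sim$ such that no consistent relation $\sim'$ satisfies $PN(\sim)\subsetneq PN(\sim')$.

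We use two elementary facts.

- *Monotonicity.* A relation that contains an inconsistent relation is inconsistent.
- *Purity.* Suppose that $A\subseteq Occ(p,K)$ is a union of classes and that its elements have the same polarity. Then repartitioning $A$ does not affect consistency. Indeed, in any model, the variables of these classes can all be reset to $1$ if they are positive, and to $0$ if they are negative [15, Proposition 1].

We study the following problems.

- **MIR-Checking:** given $K$ and a relation $\sim$, is $\sim$ an MIR of $K$?
- **MIR-Linking:** given $K$ and two occurrences, does some MIR of $K$ relate them?

The class $D^p$ consists of the intersections of an NP language with a coNP language, and $\Delta_2^p=\mathrm{P}^{\mathrm{NP}}$. For $\psi$ in CNF, deciding $\exists W\forall X\exists Y\,\psi$ is $\Sigma_3^p$-complete, and it is $\Pi_2^p$-complete when $W=\emptyset$ [17]. The Exponential Time Hypothesis (ETH) [5] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

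## 3 Splits and Clausal MISes

A *split* of a relation replaces one class by two nonempty parts. It is *essential* if one part is a singleton or each part contains both polarities.

**Proposition 1.** *Let $\sim$ be an inconsistent relation. If some split of a class $C$ is inconsistent, then so is some essential split of $C$. Moreover, $\sim$ is an MIR iff all its essential splits are consistent.*

*Proof.* Consider an inconsistent split $\{A,C\setminus A\}$ in which $A$ has only one polarity. By Purity, breaking $A$ into singletons preserves inconsistency. For $o\in A$, the result is contained in the split $\{\{o\},C\setminus\{o\}\}$, which is therefore inconsistent.

For the second claim, let ${\sim'}\subsetneq{\sim}$ be inconsistent. Some class $A$ of $\sim'$ is properly contained in a class $C$ of $\sim$. The split $\{A,C\setminus A\}$ contains $\sim'$, so it is inconsistent, and the first claim applies. The converse is immediate. ∎

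Isolating one occurrence at a time, which is the analogue of deleting one formula at a time, does not suffice to test minimality.

*Example 1.* In the clausal MIS $K=\{p\vee q,\ \neg p\vee q,\ p\vee\neg q,\ \neg p\vee\neg q\}$, isolating any occurrence restores consistency. Yet $\sim_c^K$ is not an MIR, since $\{x\vee q,\ \neg x\vee q,\ y\vee\neg q,\ \neg y\vee\neg q\}$ is inconsistent.

We first record the upper bounds.

**Proposition 2.**

1. *MIR-Checking is in $\Pi_2^p$ and MIR-Linking is in $\Sigma_3^p$. An MIR of an inconsistent PB can be computed in polynomial time with a $\Sigma_2^p$ oracle.*
2. *If all variables are singular, then MIR-Checking is in $D^p$, and an NP oracle suffices to compute an MIR.*
3. *Recognizing MCRs and BMCRs is in $D^p$. An MCR can be computed in polynomial time with an NP oracle.*

*Proof.* (1) A relation is an MIR iff it is inconsistent and every split has a model. This is a $\Pi_2^p$ condition, and for MIR-Linking we first guess the relation. To compute an MIR, start from $\sim_c^K$ and repeatedly find an inconsistent split by prefix search. There are at most $|Occ(K)|$ rounds.

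(2) Here every essential split has a singleton part, so Proposition 1 leaves at most $|Occ(K)|$ splits to test.

(3) Consistency is in NP, and both maximality conditions are in coNP. The identity relation is consistent, since a PB without repeated variables is consistent. Starting from it, merge two classes of the same variable as long as some such merger preserves consistency. The result is an MCR by Monotonicity. ∎

For the lower bounds, we need to control which variables an inconsistent relation can divide.

**Proposition 3.** *Every inconsistent relation of a clausal MIS $K$ keeps every singular variable whole.*

*Proof.* Suppose that an inconsistent relation divides a singular variable $p$. By Monotonicity and Proposition 1, some essential split of the class $Occ(p,K)$ of $\sim_c^K$ is inconsistent. As $p$ is singular, this split isolates one occurrence, say in the clause $B$. Take a model of $K\setminus\{B\}$ and use the isolated occurrence to satisfy $B$. This shows that the split is consistent, a contradiction. ∎

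For a set $V$ of variables, a *$V$-relation* is a relation that keeps all variables outside $V$ whole. It is determined by its restriction to the occurrences of $V$.

**Proposition 4.** *Let $K$ be a clausal MIS in which each clause contains at most one variable of $V$. One can compute in polynomial time a clausal MIS $L$, with the same occurrences of $V$ in the same polarities, whose inconsistent relations are exactly the $V$-relations that are inconsistent for $K$. Either one of the following can be ensured:*

- *(a) $L$ is in 3-CNF, and each variable outside $V$ occurs at most three times;*
- *(b) $L$ has at most twice as many variables as $K$.*

*Proof.* We use the following step. Choose clauses $C_1\vee E,\dots,C_r\vee E$, where $r\ge1$ and $E$ contains no variable of $V$. For a fresh variable $z$, replace them by
$$C_1\vee z,\quad\dots,\quad C_r\vee z,\quad \neg z\vee E .$$
Existentially quantifying $z$ gives back the old clauses, however the occurrences of $V$ are renamed. Hence the step preserves the consistency status of every $V$-relation.

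The step also preserves being a clausal MIS. Let $\omega$ falsify an old clause $B$ and no other. Setting $z=\omega(E)$ falsifies only the clause corresponding to $B$. When $B=C_1\vee E$, setting $z=1$ instead falsifies only $\neg z\vee E$.

For (a), first shorten the clauses with more than three literals, taking $r=1$ and two literals outside $V$ as $E$. Then, while some $y\notin V$ has at least four occurrences, take $r=2$ and a repeated literal over $y$ as $E$. This removes one occurrence of $y$, and $z$ has three.

For (b), apply the step once for each original variable $y\notin V$, with $E=y$ and all clauses that contain $y$ positively. Afterwards $y$ has one positive occurrence and $z$ has one negative occurrence.

In both cases all variables outside $V$ end up singular. By Proposition 3, every inconsistent relation of $L$ is a $V$-relation. ∎

Our last tool is the gadget of Papadimitriou and Wolfe [12]. Given clauses $G=\{C_1,\dots,C_m\}$, take fresh variables $s_1,\dots,s_m$ and put $S_i=\bigvee_{j\ne i}s_j$. Let $G^*$ consist of the clauses
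$$C_i\vee S_i,\qquad \bar\ell\vee\neg s_i\vee S_i\quad(\ell\text{ a literal of }C_i),\qquad \neg s_i\vee\neg s_j\quad(i<j),$$
where $\bar\ell$ is the complement of $\ell$.

**Proposition 5.** *The set $G^*$ is equivalent to $G\cup\{\neg s_1,\dots,\neg s_m\}$. Let $\Gamma$ be a PB not containing the $s_i$, such that every assignment to the variables of any one clause of $G$ extends to a model of $\Gamma$. Then $\Gamma\cup(G^*\setminus\{B\})$ is consistent for every $B\in G^*$.*

*Proof.* In a model of $G^*$, at most one $s_i$ is true. If exactly one is, then $G^*$ requires both $C_i$ and the complement of each of its literals, which is impossible. If none is, then $G^*$ reduces to $G$.

For $B=C_i\vee S_i$, let $s_i$ be the only true fresh variable and make all literals of $C_i$ false. For $B=\bar\ell\vee\neg s_i\vee S_i$, do the same but make $\ell$ true. For $B=\neg s_i\vee\neg s_j$, let $s_i$ and $s_j$ be the only true fresh variables. In each case, the partial assignment satisfies $G^*\setminus\{B\}$ and extends to a model of $\Gamma$. ∎

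## 4 Recognizing and Computing MIRs

Fix $\Phi=\exists W\forall X\exists Y\,\psi$, with $\psi$ in CNF and $X\neq\emptyset$, and put $U=W\cup X$. We build a base in which dividing a variable amounts to choosing truth values.

For each $u\in U$, introduce two variables $t_u$ and $f_u$, called *signals*, and let $D$ be the set of all signals. For $S\subseteq D$, let
$$lit(S)=\{u:t_u\in S\}\cup\{\neg u:f_u\in S\}.$$
We call $S$ *complete* if it meets every pair $\{t_u,f_u\}$. The *signals of* an assignment are the $t_u$ for its true variables and the $f_u$ for its false ones.

Let $V=\{p\}\cup\{p_w:w\in W\}$ be a set of fresh variables. Put $D_p=\{t_x,f_x:x\in X\}$ and $D_{p_w}=\{t_w,f_w\}$. Take further fresh variables $c_1,c_2,e,h$, and $g_u$ for $u\in U$. The set $\Gamma$ contains, for each $v\in V$, the clauses
$$v\vee\neg c_1,\qquad v\vee\neg c_2,\qquad \neg v\vee d\quad(d\in D_v).$$
The set $G$ contains the following clauses, where $u$ ranges over $U$ and $C$ over the clauses of $\psi$:

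- $c_1\vee c_2$ and $e\vee h\vee\bigvee_{u\in U}g_u$;
- $\neg g_u\vee\neg t_u$ and $\neg g_u\vee\neg f_u$;
- $\neg h\vee c_1$, $\ \neg h\vee c_2$, and $\neg h\vee\bigvee_{d\in D}\neg d$;
- $\neg e\vee c_1$, $\ \neg e\vee\neg t_u\vee u$, $\ \neg e\vee\neg f_u\vee\neg u$, and $\neg e\vee C$.

Define $K_\Phi=\Gamma\cup G^*$. For a $V$-relation $\sim$ and $i\in\{1,2\}$, let $D_i$ be the set of signals $d$ such that, for the $v$ with $d\in D_v$, the occurrences of $v$ in $\neg v\vee d$ and in $v\vee\neg c_i$ are related.

**Proposition 6.** *A $V$-relation of $K_\Phi$ is inconsistent iff the following three conditions hold:*

- *(I1) $D_1$ and $D_2$ are complete;*
- *(I2) $D_1\cup D_2=D$;*
- *(I3) $\{\psi\}\cup lit(D_1)$ is inconsistent.*

*Proof.* The variables of $V$ occur only in $\Gamma$. Existentially quantifying the variables of their classes leaves exactly the implications $c_i\to d$ for $d\in D_i$. By Proposition 5, the relation is consistent iff $G$ has a model that satisfies these implications.

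Assume (I1)–(I3) and consider such a model. Some $c_i$ is true, so (I1) makes every $g_u$ false. If $h$ is true, then so are $c_1$ and $c_2$, and by (I2) all signals are true, which violates the last clause for $h$. If $e$ is true, then $c_1$, $lit(D_1)$ and $\psi$ hold, contrary to (I3). Thus $e\vee h\vee\bigvee g_u$ is false, a contradiction.

Conversely, each failure gives a model, in which all variables not mentioned below are false.

- If $D_i$ misses $\{t_u,f_u\}$, make $c_i$, $g_u$ and $D_i$ true.
- If (I2) fails, make $c_1$, $c_2$, $h$ and $D_1\cup D_2$ true.
- If (I3) fails, assign $U\cup Y$ according to a model of $\{\psi\}\cup lit(D_1)$, and make $c_1$, $e$ and $D_1$ true. ∎

The next property holds whatever the truth value of $\Phi$.

**Proposition 7.** *The base $K_\Phi$ is a clausal MIS.*

*Proof.* For $\sim_c^{K_\Phi}$ we have $D_1=D_2=D$, and $lit(D)$ is contradictory. So $K_\Phi$ is inconsistent.

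Isolating the occurrence of $v$ in $v\vee\neg c_i$ violates (I1), and isolating the one in $\neg v\vee d$ violates (I2). In either case the resulting relation is consistent, so $K_\Phi$ without that clause is consistent.

For the clauses of $G^*$, we apply Proposition 5. Each clause of $G$ avoids $V\cup D$ or avoids $V\cup\{c_1,c_2\}$. An assignment to its variables extends to a model of $\Gamma$ by making $V\cup D$ true in the first case, and $V\cup\{c_1,c_2\}$ false in the second. ∎

We can now prove our main result.

**Theorem 1.**

1. *MIR-Checking is $\Pi_2^p$-complete. Hardness holds for the relation $\sim_c^K$ of a clausal MIS $K$ in 3-CNF in which one variable has exactly two positive occurrences and every other variable occurs at most three times.*
2. *MIR-Linking is $\Sigma_3^p$-complete, even for clausal MISes in 3-CNF.*

*Proof.* Membership is given by Proposition 2. Let $L_\Phi$ be obtained from $K_\Phi$ by Proposition 4(a). Its inconsistent relations are exactly the $V$-relations that satisfy (I1)–(I3). Let $o_i$ be the occurrence of $p$ that comes from $p\vee\neg c_i$.

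For an assignment $\alpha$ to $W$, define a $V$-relation $\sim_\alpha$ as follows. It keeps $p$ whole. It divides each $p_w$ into two classes of size two, so that $D_1$ receives the signal of $\alpha$ for $w$ and $D_2$ receives the other signal. Conditions (I1) and (I2) hold, and (I3) holds because $lit(D_p)$ is contradictory. So $\sim_\alpha$ is inconsistent.

*Claim 1: every MIR that relates $o_1$ and $o_2$ has the form $\sim_\alpha$.*

Let $\sim$ be such an MIR. By (I2), it keeps $p$ whole. By (I1) and (I2), each pair $\{t_w,f_w\}$ can be ordered so that its first element is in $D_1$ and its second is in $D_2$. The first elements are the signals of an assignment $\alpha$ with ${\sim_\alpha}\subseteq{\sim}$. Minimality gives equality.

*Claim 2: $\sim_\alpha$ is an MIR iff $\forall X\exists Y\,\psi$ holds under $\alpha$.*

Suppose that $\psi$ has no model extending $\alpha\cup\beta$, for some assignment $\beta$ to $X$. Split the class of $p$ by grouping $o_1$ with the occurrences for the signals of $\beta$, and $o_2$ with the others. This split satisfies (I1)–(I3), so $\sim_\alpha$ is not an MIR.

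Conversely, suppose that $\forall X\exists Y\,\psi$ holds under $\alpha$, and let ${\sim}\subseteq{\sim_\alpha}$ be inconsistent. By (I2), $\sim$ retains the two classes of each $p_w$. If $o_1\not\sim o_2$, then $D_1$ and $D_2$ are disjoint. By (I1), $lit(D_1)$ then describes an assignment to $W\cup X$ that extends $\alpha$, and this contradicts (I3). Hence $o_1\sim o_2$, and (I2) shows that $p$ is whole. Thus ${\sim}={\sim_\alpha}$, which proves the claim.

By the two claims, some MIR relates $o_1$ and $o_2$ iff $\Phi$ is true. This proves (2). If $W=\emptyset$, then $V=\{p\}$ and the only relation $\sim_\alpha$ is $\sim_c^{L_\Phi}$. Claim 2 then proves (1). ∎

In Theorem 1(1), all variables except $p$ are singular. By Proposition 2(2), reducing its two positive occurrences to one would put the problem in $D^p$.

The theorem also settles whether SAT-based extraction of MISes has a counterpart for MIRs.

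**Corollary 1.** *The following are equivalent:*

1. *an MIR of every inconsistent PB can be computed in polynomial time with an NP oracle;*
2. *the same holds for clausal MISes in 3-CNF;*
3. *the polynomial hierarchy collapses to $\Delta_2^p$.*

*Proof.* Clearly (1) implies (2). If $\sim_c^K$ is an MIR, then it is the only one. So comparing any MIR of $K$ with $\sim_c^K$ decides the problem of Theorem 1(1). Hence (2) gives $\Pi_2^p\subseteq\Delta_2^p$, and (3) follows. Finally, (3) implies (1) by Proposition 2(1). ∎

There is also a consequence outside inconsistency handling. Here we take $\neg$, $\wedge$ and $\vee$ as primitive. A tautology $\tau$ is *minimal* (cf. Komori [7]) if, whenever $\tau=\sigma(\tau')$ for a tautology $\tau'$ and a substitution $\sigma$, the substitution maps the variables of $\tau'$ injectively to variables.

**Corollary 2.** *Recognizing minimal tautologies is $\Pi_2^p$-complete, even for formulas in 3-DNF.*

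*Proof.* Membership holds because $\tau'$ is never longer than $\tau$. For hardness, take $W=\emptyset$ and let $\tau$ be the DNF negation of $L_\Phi$. It is a tautology from which no term can be dropped.

Let $\tau=\sigma(\tau')$ with $\tau'$ a tautology, and suppose that $\sigma(x)$ is not a variable for some variable $x$ of $\tau'$. Substitute falsity for $x$ in $\tau'$ and apply $\sigma$ to the other variables. The result is a tautology obtained from $\tau$ by replacing at least one compound subformula with falsity. In a DNF, such a replacement deletes at least one term, a contradiction.

So $\sigma$ maps variables to variables. Up to renaming, the possible formulas $\tau'$ are therefore the negations of the bases $L_\Phi/{\sim}$ with $\sim$ inconsistent. Hence $\tau$ is minimal iff $\sim_c^{L_\Phi}$ is an MIR. ∎

## 5 Bases with Few Variables

If a base of size $n$ has $O(\log n)$ variables, each split of $\sim_c^K$ can be tested in polynomial time. We show that recognizing an MIR remains hard. As in other doubly exponential lower bounds, such as [3], the method is to compress a 3-SAT instance into a logarithmic parameter.

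**Theorem 2.** *Consider deciding whether $\sim_c^K$ is an MIR of a PB $K$ of size $n$ with $k$ variables.*

1. *The problem can be solved in time $2^{O(2^k)}n^{O(1)}$.*
2. *It is coNP-hard for clausal MISes with $k=O(\log n)$.*
3. *Under ETH, it cannot be solved in time $2^{2^{o(k)}}n^{O(1)}$, even for clausal MISes.*

*Proof.* (1) Test inconsistency with a truth table. Then fix a variable $p$ and a fresh variable $p'$. For each subformula of $\bigwedge K$, consider all ways of replacing some of its occurrences of $p$ by $p'$. Record the resulting Boolean functions, each with two bits that say whether $p$ and $p'$ are used.

A subformula has at most $4\cdot2^{2^{k+1}}$ records. These can be computed from the records of its immediate subformulas, because replacements in two conjuncts are independent. The class of $p$ has an inconsistent split iff $\bigwedge K$ has a record with the zero function and both bits set. Repeating this for every $p$ gives the bound.

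(2) Let $\psi$ have $m$ clauses of three literals each. We may assume that it contains two complementary literals.

*A hypergraph.* An *item* is a pair $(j,r)$, standing for the $r$th literal of the $j$th clause. The vertices are the items and two further elements $a$ and $b$. The edges are:

- (E1) $\{a,(j,1),(j,2),(j,3)\}$ for each $j$;
- (E2) $\{b,i,i'\}$ for all items $i,i'$ with complementary literals;
- (E3) $\{a,b,i\}$ for each item $i$.

The *type* of an item $(j,r)$ consists of $r$ and the sign of its literal, and its *code* is $j$. The vertices $a$ and $b$ each have their own type, and code $1$. There are eight types, and a vertex is determined by its type and code. No edge has two vertices of the same type.

*The base.* For each type, take a register of $\lceil\log_2(m+1)\rceil$ variables. An *address* is an assignment to all eight registers. It *selects* a vertex if the register of that vertex's type holds its code. Each edge $E$ has an address $\alpha_E$ that selects exactly its vertices and holds $0$ in the unused registers.

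Let $N_v$ be the clause falsified exactly by the addresses that select the vertex $v$. Let $N_\alpha$ be the clause falsified exactly by the address $\alpha$. With two more variables $p$ and $z$, the base $K$ consists of:

- $p\vee z\vee N_a$ and $p\vee z\vee N_b$;
- $\neg p\vee z\vee N_i$ for each item $i$;
- $\neg z\vee N_{\alpha_E}$ for each edge $E$;
- $N_\alpha$ for each address $\alpha$ that is not of the form $\alpha_E$.

It has $O(m^8)$ clauses and $O(\log m)$ variables.

Identify the occurrences of $p$ with the vertices. The last two groups of clauses say that $z=0$ and that the address is some $\alpha_E$. The first two groups then require the occurrences in $E\cap\{a,b\}$ to be true and the items of $E$ to be false. Therefore a $\{p\}$-relation is inconsistent iff

$(\star)$ in every edge $E$, some item of $E$ is related to an element of $E\cap\{a,b\}$.

*Minimal inconsistency.* The relation $\sim_c^K$ satisfies $(\star)$, so $K$ is inconsistent. After deleting one clause, we find a model as follows.

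- For the clause of an address $\alpha$, take $\alpha$ and $z=1$.
- For the clause of an item $i$, take the address of $\{a,b,i\}$, with $z=0$ and $p=1$.
- For the clause of $a$ (resp. $b$), take the address of an edge in (E1) (resp. (E2)), with $z=p=0$.

*The splits of $p$.* If $a$ and $b$ are related, then $(\star)$ for (E3) forces $p$ to be whole. So an inconsistent split has parts $A\ni a$ and $B\ni b$. For such a split, $(\star)$ holds iff $A$ contains an item of every clause and no two complementary items. Such a set $A$ exists iff $\psi$ is satisfiable.

Apply Proposition 4(b) with $V=\{p\}$. We obtain a clausal MIS $L$ with $O(\log m)$ variables, of size polynomial in $m$ and at least $m$, such that $\sim_c^L$ is an MIR iff $\psi$ is unsatisfiable.

(3) For a 3-SAT instance with $\nu$ variables, we may assume that $m$ is polynomial in $\nu$. Then $k=O(\log\nu)$, and the stated running time would decide the instance in time $2^{\nu^{o(1)}}$. ∎

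## 6 Complexity of the Inference Relations

We recall the inference relations of [15], with simplified symbols. Given an MCR, a *version* of $\phi$ replaces each divided variable, uniformly, by one of its copies.

- $K\vdash_1\phi$ iff, for every MCR $\sim$, the base $K/{\sim}$ entails some version of $\phi$.
- $K\vdash_2\phi$ iff, for every MCR $\sim$, the base $K/{\sim}$ entails every version of $\phi$.

The relations $\vdash_1^B$ and $\vdash_2^B$ range over BMCRs instead, so ${\vdash_i}\subseteq{\vdash_i^B}$. The following criterion lets us treat MCRs and BMCRs together.

**Proposition 8.** *An MCR $\sim$ is a BMCR if each class of each divided variable is a singleton or contains both polarities.*

*Proof.* Suppose that $\sim'$ is consistent and $PN(\sim)\subsetneq PN(\sim')$. By Purity, we may assume that $\sim'$ keeps the pure variables whole. Each class of $\sim$ is a singleton, or consists of the occurrences of a pure variable, or is connected by its pairs in $PN(\sim)$. Hence ${\sim}\subsetneq{\sim'}$, which contradicts maximality. ∎

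Our reductions share a gadget. For a set $X$ of variables, let $K_X$ contain, for each $x\in X$, the clauses
$$a_x,\qquad\neg a_x\vee t_x,\qquad b_x,\qquad\neg b_x\vee f_x,\qquad\neg t_x\vee\neg f_x .$$
These five clauses form a clausal MIS in which each variable occurs twice. For $\psi$ in CNF, obtain $\hat\psi$ by replacing each literal $x$ by $\neg f_x$ and each literal $\neg x$ by $\neg t_x$, for $x\in X$.

Given a base containing $K_X$ and an assignment $\alpha$ to $X$, let $\approx_\alpha$ divide $a_x$ when $\alpha(x)=0$, divide $b_x$ when $\alpha(x)=1$, and keep all other variables whole. Under $\approx_\alpha$, the set $K_X$ is consistent and forces $t_x=\alpha(x)$ and $f_x=1-\alpha(x)$. The formula $\hat\psi$ then behaves as $\psi$ under $\alpha$.

**Theorem 3.** *Deciding $K\vdash_1\phi$ and deciding $K\vdash_1^B\phi$ are $\Pi_3^p$-complete, even when $\phi$ is a disjunction of variables.*

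*Proof.* To refute the inference, guess a relation, verify that it is a (B)MCR, and verify that no version is entailed. The last test is in $\Pi_2^p$, so Proposition 2(3) gives membership.

For hardness, let $\Phi=\forall X\exists Y\forall Z\,\neg\psi$ with $\psi$ in CNF. With fresh variables $q$ and $r_y$ for $y\in Y$, put
$$\chi_y=(r_y\wedge\neg r_y\wedge y)\vee(r_y\wedge\neg r_y\wedge\neg y),$$
$$K=K_X\cup\{\chi_y:y\in Y\}\cup\{q\vee\hat\psi\},\qquad \phi=q\vee\bigvee_{y\in Y}r_y .$$

The last formula of $K$ can always be satisfied through $q$. So a relation is consistent iff it meets two requirements:

- for each $x$, it separates the two occurrences in $K_X$ of at least one of $a_x,t_x,b_x,f_x$;
- for each $y$, it separates the two occurrences of $r_y$ in at least one disjunct of $\chi_y$.

The MCRs are thus the consistent relations that divide every $r_y$ and exactly one variable in each group $\{a_x,t_x,b_x,f_x\}$, each into two classes, and divide nothing else.

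Call $r_y$ *crossed* if its positive occurrence in each disjunct is grouped with its negative occurrence in the other. In that case, $\chi_y$ says that one copy of $r_y$ equals $y$ and the other equals $\neg y$. If $r_y$ is not crossed in an MCR, then either only one disjunct is consistent or the two positive occurrences are related. Either way, a copy of $r_y$ is entailed.

Suppose that $\Phi$ is true, and let $\sim$ be an MCR. If some $r_y$ is not crossed, a version of $\phi$ is entailed. So assume that all are crossed. Put $\alpha(x)=0$ if $a_x$ or $t_x$ is divided, and $\alpha(x)=1$ otherwise. In the first case $f_x$ is whole and entailed, and in the second case $t_x$ is. Thus every literal falsified by $\alpha$ has been replaced by one that is false in all models of $K/{\sim}$. In these models, the renamed $\hat\psi$ therefore implies $\psi$ under $\alpha$.

Choose an assignment $\beta$ to $Y$ such that $\psi$ has no model extending $\alpha\cup\beta$. For each $y$, choose the copy of $r_y$ that is false exactly when $y=\beta(y)$. A model of $K/{\sim}$ falsifying this version of $\phi$ would agree with $\beta$ and falsify $q$. It would then satisfy the renamed $\hat\psi$, which is impossible. Hence $K\vdash_1\phi$, and so $K\vdash_1^B\phi$.

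Suppose now that $\Phi$ is false, as witnessed by $\alpha$. Refine $\approx_\alpha$ by crossing every $r_y$. The result is an MCR, and a BMCR by Proposition 8. For any version of $\phi$, some assignment $\beta$ to $Y$ makes all the chosen copies false. Extend $\alpha\cup\beta$ to a model of $\psi$ and set $q=0$. This yields a model of the renamed base that falsifies the version. Hence $K\nvdash_1^B\phi$, and so $K\nvdash_1\phi$. ∎

We turn to the occurrence-based semantics of [15]. An *o-model* $\mu$ of $K$ assigns truth values to the occurrences so that $K$ is satisfied. Let $\sim_\mu$ relate the occurrences of the same variable that receive the same value. The o-model is *a-minimal* if $\sim_\mu$ is inclusion-maximal among o-models. It is *b-minimal* if, in addition, $PN(\sim_\mu)$ is inclusion-maximal among o-models. An interpretation is *compatible* with $\mu$ if it gives each variable of $K$ the value of one of its occurrences.

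Then $K\vdash_{a1}\phi$ (resp. $K\vdash_{b1}\phi$) iff every a-minimal (resp. b-minimal) o-model is compatible with some model of $\phi$. The two remaining relations of [15] are identified there with $\vdash_2$ and $\vdash_2^B$.

**Theorem 4.** *Inference is $\Pi_2^p$-complete for each of $\vdash_2$, $\vdash_2^B$, $\vdash_{a1}$ and $\vdash_{b1}$.*

*Proof.* To refute $\vdash_2$ or $\vdash_2^B$, guess a relation, a version and a countermodel, and apply Proposition 2(3). To refute $\vdash_{a1}$ or $\vdash_{b1}$, guess an o-model. Its minimality and the absence of a compatible model of $\phi$ are coNP conditions. This proves membership.

For hardness, let $\Phi=\forall X\exists Z\,\psi$ with $\psi$ in CNF. For $\vdash_2$ and $\vdash_2^B$, take
$$K=K_X\cup\{q,\ \neg q\vee\hat\psi\},\qquad\phi=q\vee\bigvee_{x\in X}(a_x\wedge b_x).$$

Suppose that $\Phi$ is true and that some version of $\phi$ is not entailed under an MCR $\sim$. Because of the unit clauses, $\sim$ divides $q$ and, for each $x$, at least one of $a_x$ and $b_x$. So ${\sim}\subsetneq{\approx_\alpha}$ for some $\alpha$. But $\approx_\alpha$ is consistent since $\Phi$ is true, a contradiction. Hence both inferences hold.

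Suppose that $\Phi$ is false, as witnessed by $\alpha$. Then $\approx_\alpha$ is inconsistent, and dividing $q$ makes it consistent. Making any divided variable whole restores inconsistency, so the resulting relation is an MCR. It is a BMCR by Proposition 8. The copies for the negative occurrences of the divided variables are false in all its models, and so is the version of $\phi$ that uses them. Hence both inferences fail.

For $\vdash_{a1}$ and $\vdash_{b1}$, take $K=\{x\vee\neg x:x\in X\}\cup\{z,\neg z:z\in Z\}$ and $\phi=\psi$. The a-minimal o-models give both values to each $z$ and one arbitrary value to each $x$, and they are all b-minimal. Each of the two inferences therefore holds iff $\Phi$ is true. ∎

By Theorems 3 and 4, a polynomial-time many-one reduction from $\vdash_1$ or $\vdash_1^B$ to any relation of Theorem 4 would collapse the polynomial hierarchy to its second level. The same holds for reductions to inference from all MCSes and to $LP_m$.

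## 7 Conclusion and Perspectives

We showed that the duality between MIRs and MCRs is computationally asymmetric. An MCR can be found in polynomial time with a SAT oracle, whereas doing the same for an MIR is equivalent to a collapse of the polynomial hierarchy to $\Delta_2^p$. Recognizing MIRs is $\Pi_2^p$-complete and, under ETH, needs time doubly exponential in the number of variables. MIR-Linking and the relations $\vdash_1$ and $\vdash_1^B$ are complete for the third level.

Two questions remain. The first is whether the bound $2^{O(2^k)}$ of Theorem 2 can be lowered to $2^{O(c^k)}$ for some $c<2$. The second is whether MIR-Checking becomes tractable for clausal MISes in which the number of clauses exceeds the number of variables by a fixed constant.
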